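# Normal Noise Is the Worst Case for Divisible, Label-Symmetric Classifiers: Tight Bounds on Metainformation and Group Accuracy

Claude

*Autonomous unpublished manuscript*

**Keywords:** metainformation, signal detection theory, Fano's inequality, infinite divisibility, group decisions

## ABSTRACT

At a fixed accuracy, binary noise minimizes the information a classifier transmits and uniform noise maximizes it, with normal noise in between. But normal noise is usually justified by the pooling of many independent pieces of evidence, and we show that pooling changes this picture. We consider two equally probable labels, calibrated classifiers whose confidence is independent of the label, and optimal combination of conditionally independent responses. A classifier is *divisible* if its evidence can be split into any number of independent, identically distributed parts. Ideal observers of opposing Poisson neurons are an example. Among divisible classifiers of any given accuracy, normal noise uniquely minimizes the transmitted information. It also uniquely minimizes group accuracy: The quadratic summation rule becomes the tight lower bound $d'^2_{\rm group}\ge\sum_k d_k'^2$. Without divisibility, the relative metainformation (RMI) of a group of $K$ identically distributed members is at least that of equally accurate normal noise minus $16/K$, and the order $1/K$ is optimal.

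## INTRODUCTION

Two classifiers with the same accuracy (Type 1 performance) can differ in how well their confidence separates correct from incorrect predictions (Type 2 performance). Dayan (2023) quantified this by the metainformation. Meyen et al. (2025) normalized it between its extreme values, which go back to Fano's inequality (Cover & Thomas, 2006) and to Hellman and Raviv (1970). Their measure assigns RMI = 0 to binary noise and RMI = 1 to uniform noise. The same two cases produce the worst and the best groups (Meyen et al., 2021, 2025). Because normal noise attains neither extreme, they questioned its role as a reference.

These bounds are tight over all classifiers. However, Meyen et al. (2025) also followed groups through the accuracy-information plane (their Figure 8) and saw binary noise groups leave the lower bound and approach the normal noise curve. This raises a question: How far can the lower bounds be raised for a classifier that is itself a pool of independent evidence? The central limit theorem does not answer it, because pools of rare but informative events stay far from normal however many sources contribute.

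We answer the question exactly for label-symmetric classifiers that are divisible. The lower bounds on information and on group accuracy both rise to the normal noise values, and no further. For finite groups of identically distributed members, we determine the order of the largest possible shortfall in RMI.

Normal noise is known to be extremal when the *variance* is fixed. It is the worst additive noise for normal inputs (Diggavi & Cover, 2001), though not for binary inputs (Shamai & Verdú, 1992). Closest to our setting, Klebanov et al. (2019) compared symmetric infinitely divisible distributions with the normal distribution of equal variance, using a pointwise inequality between characteristic functions. At equal *accuracy* no such inequality can hold, because the relevant transforms have equal integrals. Our main tool is a rearrangement inequality that takes its place. To our knowledge, this inequality and the resulting bounds are new.

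We first fix the setting and give an example. We then prove the bounds for divisible classifiers and finally drop divisibility. The more computational proofs are in the supplement below.

## SETTING AND NOTATION

A classifier responds to a true label $Y$ with a prediction $\hat Y$ and a confidence rating $C$. The first four assumptions hold throughout. They correspond to Assumptions 1–4 and 11–14 of Meyen et al. (2025).

**Assumption 1 (Two Equally Probable Labels).** $P(Y=+1)=P(Y=-1)=1/2$.

**Assumption 2 (Calibrated Bayes Responses).** $P(Y=\hat Y\mid \hat Y,C)=C\ge 1/2$.

**Assumption 3 (Label Symmetry).** $C$ is independent of $Y$.

**Assumption 4 (Optimal Groups).** Members' responses are independent given $Y$. A group reports the most probable label given all responses, together with its posterior probability.

We identify classifiers that have the same confidence distribution. A *binary noise* classifier has constant $C$. A *uniform noise* classifier has $C\in\{1/2,1\}$. A *normal noise* classifier is the ideal observer of a draw from $N(Yd'/2,1)$.

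### Performance Measures

Let $\mathrm{acc}=E[C]$, and write
$$\varepsilon=1-\mathrm{acc},\qquad x=2\varepsilon,\qquad d'=2\Phi^{-1}(\mathrm{acc}),\qquad t=d'^2/8,$$
where $\Phi$ is the standard normal distribution function. The sensitivity $d'$ is thus a rescaled accuracy and presupposes no noise model.

Let $h$ be the binary entropy in nats and $H=E[h(C)]$ the remaining uncertainty. The transmitted information (in bits) and the relative metainformation are
$$\mathrm{info}=1-\frac{H}{\ln 2},\qquad \mathrm{RMI}=\frac{h(\varepsilon)-H}{h(\varepsilon)-x\ln 2}.$$
Theorem 3 of Meyen et al. (2025) states that $x\ln2\le H\le h(\varepsilon)$. We write $\mathrm{info}_N(d')$ and $\mathrm{RMI}_N(d')$ for the values under normal noise.

### One Transform Determines Both Measures

Let $A=\frac12\ln\frac{C}{1-C}\in[0,\infty]$. The *transform* of a classifier is the continuous function
$$\varphi(v)=E\left[\frac{\cos(vA)}{\cosh A}\right],\qquad v\ge0,$$
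where $A=\infty$ contributes 0. This is the Hellinger transform (Le Cam, 1986) on a line in the complex plane. By Fourier uniqueness, it determines the confidence distribution.

Put $q(v)=1+v^2$ and $u(v)=1/\cosh(\pi v/2)$. Let $V$ have the half-Cauchy density $2/(\pi q(v))$ on $[0,\infty)$, and write $\langle f\rangle=E[f(V)]$.

**Proposition 1.** *(Performance from the transform) Under Assumptions 1–4,*
$$x=\langle\varphi\rangle,\qquad H=\frac\pi2\langle\varphi u\rangle. \tag{1}$$
*A group again satisfies Assumptions 1–3, and its transform is the product of its members' transforms. Normal noise has $\varphi=e^{-tq}$, and uniform noise has the constant transform $\varphi=x$.*

Fourier formulas of this kind are familiar from coding theory (Richardson & Urbanke, 2008) and option pricing (Lewis, 2001). Supplement A derives them.

For normal noise, write $x_N(t)=\langle e^{-tq}\rangle=2\Phi(-\sqrt{2t})$ and $H_N(t)=\frac\pi2\langle e^{-tq}u\rangle$. Both decrease in $t$. Since $0\le u\le1$,
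$$|H_N(s)-H_N(t)|\le\frac\pi2\,|x_N(s)-x_N(t)|. \tag{2}$$

### Divisible Classifiers

Our last assumption is used only where stated.

**Assumption 5 (Divisibility).** For every $K$, the classifier equals a group of $K$ identically distributed members that satisfy Assumptions 1–4.

This is the label-symmetric case of an infinitely divisible experiment (Janssen et al., 1985). It holds when label-symmetric evidence with stationary, independent increments is observed for a fixed time, because that time can be cut into $K$ equal parts. By Proposition 1, normal noise, uniform noise, and all groups of divisible classifiers are divisible.

## A SPIKE COUNT EXAMPLE

Consider two independent Poisson neurons with opposite preferences (cf. Ma et al., 2006). Their mean counts are $(\alpha,\beta)$ if $Y=+1$ and $(\beta,\alpha)$ if $Y=-1$. The ideal observer of these counts is divisible, and so is the observer of any number of independent pairs with arbitrary rates. For one pair with $\alpha>\beta>0$,
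$$\varphi(v)=\exp\left(-2\sqrt{\alpha\beta}\,(\cosh a-\cos av)\right),\qquad a=\tfrac12\ln(\alpha/\beta).$$

With $\alpha=1$ and $\beta=1/4$, the accuracy is 72.7%. The observer transmits about 0.29 bit, compared with 0.22 bit for normal noise and 0.15 bit for binary noise. Two such observers together reach about 82.5%, compared with 80.4% for normal noise.

We will show that no choice of rates reverses either comparison with normal noise. The example also shows the difficulty: Its transform is periodic, whereas the normal transform decreases.

## NORMAL NOISE MINIMIZES TRANSMITTED INFORMATION

By Equation 1, fixing the accuracy fixes the mean of the transform. Because $u$ decreases, $H$ is large when the transform is concentrated near $v=0$. We show that no divisible transform is more concentrated than the normal one, even after rearrangement.

### Comparing Transforms at Equal Accuracy

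Call a continuous function $\psi:[0,\infty)\to[0,\infty)$ *admissible* if, for all $z\ge0$,
$$\psi(0)\le\psi(z)\le q(z)\psi(0), \tag{3}$$
$$\frac{z\,\psi(z)}{q(z)}\le\int_0^z\frac{\psi(v)}{q(v)}\,dv. \tag{4}$$
Both inequalities are linear in $\psi$, so they are preserved under nonnegative mixtures.

**Proposition 2.** *(Admissibility) Under Assumptions 1–4, $1-\varphi$ is admissible. If the classifier is divisible and $\mathrm{acc}<1$, then $\varphi>0$ and $-\ln\varphi$ is admissible.*

The proof is in Supplement B.

For bounded functions $f,g\ge0$ with $g$ nonincreasing, write $f\prec g$ if
$$\langle f\rangle=\langle g\rangle\quad\text{and}\quad\langle(f-c)_+\rangle\le\langle(g-c)_+\rangle\ \text{ for all }c\ge0.$$
This is majorization (Hardy et al., 1952). It depends on $f$ only through the distribution of $f(V)$. We use its standard consequence
$$f\prec g\ \Longrightarrow\ \langle fw\rangle\le\langle gw\rangle\quad\text{for all bounded nonincreasing }w. \tag{5}$$
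To verify it, fix $z$ and take $c=g(z)$. Then
$$E[f(V);V\le z]\le cP(V\le z)+\langle(f-c)_+\rangle\le E[g(V);V\le z].$$
Thus $M(z)=E[g(V)-f(V);V\le z]$ is continuous, nonnegative, and zero at $0$ and $\infty$. Integration by parts gives $\langle(g-f)w\rangle=\int M\,d(-w)\ge0$. If $w$ is strictly decreasing, equality forces $M\equiv0$, so $f=g$ almost everywhere.

The next result is our main tool. Its proof adapts the sign-change method for distribution functions (Nazarov & Podkorytov, 2000) to their integrals.

**Proposition 3.** *(Comparison) Let $\Lambda(s)=e^{-s}$, or let $\Lambda(s)=(1-s)_+^n$ for an integer $n\ge1$. If $\psi$ is admissible, $\tau>0$, and $\langle\Lambda(\psi)\rangle=\langle\Lambda(\tau q)\rangle$, then $\Lambda(\psi)\prec\Lambda(\tau q)$.*

*Proof.* All probabilities refer to $V$. Define
$$\Delta(s)=\langle\min(\psi,s)\rangle-\langle\min(\tau q,s)\rangle=\int_0^s\big[P(\psi>r)-P(\tau q>r)\big]\,dr.$$

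*Step 1: If $P(\psi>s)>P(\tau q>s)$, then $\Delta(s)\ge0$.*

Choose $z\in[0,\infty)$ with $P(V>z)=P(\psi>s)$. Then $\tau q(z)<s$, since otherwise $V>z$ would imply $\tau q(V)>s$. Hence
$$\langle\min(\tau q,s)\rangle\le\frac2\pi\,\tau z+sP(V>z)\le\frac2\pi\,\frac{sz}{q(z)}+sP(\psi>s).$$
It therefore suffices to prove
$$\int_{\{\psi\le s\}}\frac{\psi}{q}\,dv\ \ge\ \frac{sz}{q(z)}. \tag{6}$$
This is trivial for $z=0$. For $z>0$, the set $\{\psi\le s\}$ is nonempty, so $\psi(0)\le s$ by (3). Let $z_0=\inf\{v:\psi(v)>s\}$. By continuity, $\psi(z_0)=s$ and $[0,z_0]\subseteq\{\psi\le s\}$, so $z_0\le z$.

By (4), the interval $[0,z_0]$ contributes at least $sz_0/q(z_0)$ to the integral in (6). The rest of $\{\psi\le s\}$ has the same probability as $[z_0,z]$, and on it $\psi\ge\psi(0)\ge s/q(z_0)$ by (3). It therefore contributes at least
$$s\int_{z_0}^z\frac{dv}{q(z_0)q(v)}\ \ge\ s\int_{z_0}^z\frac{1-v^2}{q(v)^2}\,dv\ =\ \frac{sz}{q(z)}-\frac{sz_0}{q(z_0)}.$$
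Adding the two contributions proves (6).

*Step 2: If $\Delta(s_0)<0$, then $\Delta$ is nonincreasing on $[s_0,\infty)$.*

Let $[s_0,s_1)$ be the maximal interval starting at $s_0$ on which $\Delta<0$. By Step 1, the integrand defining $\Delta$ is nonpositive there. So $\Delta$ is nonincreasing there, and continuity forces $s_1=\infty$.

*Step 3: Majorization.*

Both choices of $\Lambda$ have the form $\Lambda(s)=\int(r-s)_+\,\rho(dr)$, where $\rho=\Lambda''$ is a nonnegative measure on $(0,\infty)$. Since $(r-s)_+=r-\min(s,r)$, equality of the means says that $\int\Delta\,d\rho=0$.

Only levels $c\in(0,1)$ need checking. Write $c=\Lambda(s_0)$. Then $(\Lambda(s)-c)_+=\int(\min(r,s_0)-s)_+\,\rho(dr)$, so
$$\langle(\Lambda(\tau q)-c)_+\rangle-\langle(\Lambda(\psi)-c)_+\rangle=\int\Delta(\min(r,s_0))\,\rho(dr).$$
If $\Delta(s_0)\ge0$, Step 2 shows that $\Delta\ge0$ on $[0,s_0]$, so the integral is nonnegative. If $\Delta(s_0)<0$, Step 2 shows that $\Delta(\min(r,s_0))\ge\Delta(r)$ for all $r$, so the integral is at least $\int\Delta\,d\rho=0$. □

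### Bounds for Divisible Classifiers

**Theorem 4.** *(Divisible information bounds) Under Assumptions 1–5, a classifier with $1/2<\mathrm{acc}<1$ satisfies*
$$\mathrm{info}_N(d')\ \le\ \mathrm{info}\ \le\ 2\,\mathrm{acc}-1,$$
*or equivalently $\mathrm{RMI}_N(d')\le\mathrm{RMI}\le1$. Only normal noise attains the lower bound. Every value in this range is attained by a divisible classifier of the given accuracy.*

*Proof.* The upper bound is the known inequality $H\ge x\ln2$. For the lower bound, Proposition 2 gives $\varphi=e^{-\psi}$ with $\psi$ admissible. By the definition of $t$, we have $\langle\varphi\rangle=\langle e^{-tq}\rangle$. Proposition 3 then yields
$$\varphi\prec e^{-tq}. \tag{7}$$
Applying (5) with $w=u$ gives $H\le H_N(t)$. Since $u$ is strictly decreasing, equality requires $\varphi=e^{-tq}$.

For $s\in[0,t]$, the function $e^{-sq}\,x_N(t)/x_N(s)$ is the transform of a group of one normal and one uniform noise classifier. This group is divisible and has the required accuracy. By (1), its information varies continuously from the upper bound at $s=0$ to the lower bound at $s=t$. □

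At 70% accuracy, the lowest possible RMI rises from 0 to about 0.20. The improvement is largest near perfect accuracy: Theorem 7c below implies that $\mathrm{RMI}_N(d')\to1$ as $d'\to\infty$. In this limit, divisibility excludes almost the entire range of RMI.

## NORMAL NOISE MINIMIZES GROUP ACCURACY

Under normal noise, squared sensitivities add. This rule is a standard benchmark for ideal groups and for cue combination (Jones, 2016; Sorkin et al., 2001). Binary noise can fall short of it, but divisible noise cannot.

**Theorem 5.** *(Divisible group bound) Under Assumptions 1–5, a group of $K\ge2$ classifiers with accuracies in $(1/2,1)$, not necessarily identically distributed, satisfies*
$$d'^2_{\rm group}\ \ge\ \sum_{k=1}^K d_k'^2.$$
*Equality holds if and only if every member is a normal noise classifier.*

*Proof.* First let $K=2$ and put $g_k=e^{-t_kq}$. Let $\varphi_k^*$ be the nonincreasing function for which $\varphi_k^*(V)$ is distributed as $\varphi_k(V)$. By (7), $\varphi_k^*\prec g_k$. Therefore
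$$\begin{aligned}
x_{\rm group}&=\langle\varphi_1\varphi_2\rangle&&\text{(Proposition 1)}\\
&\le\langle\varphi_1^*\varphi_2^*\rangle&&\text{(Hardy–Littlewood rearrangement inequality)}\\
&\le\langle g_1\varphi_2^*\rangle&&\text{(by (5) with }w=\varphi_2^*)\\
&\le\langle g_1g_2\rangle=x_N(t_1+t_2)&&\text{(by (5) with }w=g_1).
\end{aligned}$$
Thus $t_{\rm group}\ge t_1+t_2$.

Suppose equality holds. Since $g_1$ is strictly decreasing, $\varphi_2^*=g_2$ almost everywhere. Comparing essential suprema gives $\varphi_2(0)=e^{-t_2}$. Then (3), applied to $-\ln\varphi_2$, gives $\varphi_2\ge g_2$. The two have equal means, so $\varphi_2=g_2$. By symmetry, $\varphi_1=g_1$.

For $K>2$, treat all members except the $k$-th as one divisible classifier and use induction. Equality forces the $k$-th member to be normal, and $k$ was arbitrary. Conversely, normal members give equality by Proposition 1. □

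Three divisible members with 70% accuracy thus reach at least 81.8%. The tight bound without divisibility is 78.4% (Meyen et al., 2025).

### A Bound for the Type 2 ROC Area

The area under the Type 2 receiver operating characteristic, $\mathrm{AUROC}_2$, is the probability that a correct prediction has higher confidence than an independent incorrect one, with ties counting one half. For general classifiers it can be as low as $1/2$.

**Corollary 6.** *(Divisible Type 2 ROC bound) Under Assumptions 1–5 and for $1/2<\mathrm{acc}<1$,*
$$\mathrm{AUROC}_2\ \ge\ 1-\frac{\Phi(-d'/\sqrt2)-\varepsilon^2}{2\varepsilon(1-\varepsilon)},$$
*with equality if and only if the noise is normal.*

*Proof.* Combine two independent copies of the classifier. An optimal rule follows the more confident member (cf. Koriat, 2012) and breaks ties at random. Its error is $\varepsilon^2+2\varepsilon(1-\varepsilon)(1-\mathrm{AUROC}_2)$. By Theorem 5, this is at most $\Phi(-d'/\sqrt2)$, with equality exactly for normal noise. □

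At 70% accuracy, this bound is about 0.67.

## BOUNDS WITHOUT DIVISIBILITY

A finite group can transmit less information than normal noise of the same accuracy. The next theorem limits this shortfall whatever the members' confidence distribution. All performance measures in it refer to the group.

**Theorem 7.** *(Finite group bounds) Under Assumptions 1–4, consider groups of $K$ identically distributed members with group accuracy in $(1/2,1)$.*

*(a) Every such group has $\mathrm{info}\ge\mathrm{info}_N\big((1-1/K)^{3/2}\,d'\big)$.*

*(b) Every such group has $\mathrm{RMI}\ge\mathrm{RMI}_N(d')-16/K$.*

*(c) For fixed $K$, the infimum of RMI at a given group accuracy converges as that accuracy tends to 1. The limit is $1$ for even $K$ and $(K-1)/(K+1)$ for odd $K$.*

The proof is in Supplement C. A normal noise classifier is a group of two identically distributed members, so part (c) gives $\mathrm{RMI}_N(d')\to1$. For odd $K$, the shortfall can therefore approach $2/(K+1)$. Hence the order $1/K$ in part (b) is optimal, and 16 cannot be replaced by any constant below 2.

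The members may also differ from each other, provided that each is weak.

**Proposition 8.** *(Groups of weak members) There is an absolute constant $c$ with the following property. Under Assumptions 1–4, every group whose members have accuracies at most $1/2+\delta$, with $0<\delta\le1/4$, satisfies*
$$\mathrm{info}\ \ge\ \mathrm{info}_N(d')-c\,\delta\ln(1/\delta),$$
*regardless of the number of members.*

The proof is in Supplement D.

## DISCUSSION

Among all classifiers, normal noise is an intermediate case. Among divisible, label-symmetric classifiers, it is the unique worst case for transmitted information, Type 2 ROC area, and group accuracy.

### Interpreting Measures Normalized by Normal Noise

Dayan's (2023) measure meta-$\mathcal I_1^r$ divides the metainformation by its value under normal noise. Theorem 4 says that this ratio is at least 1 for every divisible classifier that reports its confidence without loss. A value above 1 therefore needs no additional source of metacognitive evidence. A value of 1 need not indicate lossless reporting, since an advantage over normal noise may offset a loss. These statements concern population values before confidence is binned.

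Theorem 5 has a similar consequence for cue combination. Under Assumptions 1–3, if each cue is divisible, non-normal noise cannot explain performance below quadratic summation. Such a shortfall requires dependent cues or suboptimal combination.

### Limits of the Assumptions

Label symmetry cannot be dropped from Theorem 4. Consider one Poisson neuron with mean count $\mu$ under $Y=+1$ and $0$ under $Y=-1$. Its evidence splits into arbitrarily many identically distributed parts. Yet $\varepsilon=e^{-\mu}/2$ and $H\ge\varepsilon\ln(1/(2\varepsilon))\sim h(\varepsilon)$ as $\mu\to\infty$. Its RMI tends to 0, while that of normal noise tends to 1.

Stopping rules that depend on the evidence are also outside our setting. A diffusion stopped at fixed, symmetric log odds has constant confidence, so its RMI is 0.

We have not determined the exact minimum of RMI for each finite $K$ and accuracy. We also do not know whether every divisible classifier is a refinement of the equally accurate normal one, which would extend Theorem 4 to all proper scoring rules.

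### Conclusion

The pooling argument usually given for normal noise does not imply normality. For calibrated, label-symmetric classifiers with divisible evidence, it does imply that normal noise gives the exact lower bounds on metainformation and group accuracy.

## SUPPLEMENT

### A. Proof of Proposition 1

We have $2(1-C)=e^{-A}/\cosh A$ and $E[\cos(aV)]=e^{-a}$ for $a\ge0$. Fubini's theorem gives $x=\langle\varphi\rangle$.

Next, $h(C)=\kappa(A)/(2\cosh A)$, where
$$\kappa(a)=e^{-a}\ln(1+e^{2a})+e^{a}\ln(1+e^{-2a}).$$
For $0<\operatorname{Re}s<1$, we have the standard integral $\int_0^\infty y^{-s-1}\ln(1+y)\,dy=\pi/(s\sin\pi s)$. Substituting $y=e^{2a}$ and $s=(1+iv)/2$ shows that the first term of $\kappa$ has Fourier transform $\pi u(v)/(1+iv)$. The second term gives the complex conjugate, so $\kappa$ has Fourier transform $2\pi u/q$. Inversion yields $\kappa(a)=\pi E[u(V)\cos(aV)]$, and hence $H=\frac\pi2\langle\varphi u\rangle$.

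Let $Z=Y\hat YA$ be half the log odds in favor of the true label. Given $C>1/2$, Assumptions 1–3 make both predictions equally likely. Hence $P(\hat Y=Y\mid Y,C)=C=e^A/(2\cosh A)$ whenever $A>0$. It follows that $Z$ is independent of $Y$, that $Z>-\infty$ almost surely, and that
$$\varphi(v)=E\big[e^{-(1+iv)Z}\big].$$
In a group, Bayes' rule gives $Z_{\rm group}=\sum_kZ_k$, where $Y,Z_1,\dots,Z_K$ are independent. This proves the product rule and the label symmetry of the group. Assumption 2 holds for the group by construction.

Under normal noise, $Z$ is normal with mean and variance $d'^2/4$, which gives $\varphi=e^{-tq}$. Under uniform noise, $A\in\{0,\infty\}$, which gives $\varphi=P(A=0)=x$. □

### B. Proof of Proposition 2

Fix $a\ge0$ and put $\psi_a(v)=\cosh a-\cos av$. Then
$$0\le\psi_a(v)-\psi_a(0)=1-\cos av\le a^2v^2/2\le v^2\psi_a(0),$$
which is (3).

Condition (4) says that $\psi/q$, evaluated at $z$, is at most its average over $[0,z]$. The function $\sin^2v/v^2$ has this property. For $z\le\pi$, it is decreasing on $[0,z]$. For $z\ge\pi$,
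$$\frac{\sin^2z}{z}\le\frac1\pi<\frac2\pi\le\int_0^{\pi/2}\frac{\sin^2v}{v^2}\,dv.$$
By scaling, every function $(1-\cos bv)/v^2$ has the property. The elementary integral $\int_0^a\sinh(a-b)\cos(bv)\,db=\psi_a(v)/q(v)$ implies
$$\frac{\psi_a(v)}{q(v)}=\frac{1-\cos av}{v^2}+\int_0^a\sinh(a-b)\,\frac{1-\cos bv}{v^2}\,db.$$
This is a nonnegative mixture, so $\psi_a$ is admissible. The constant 1 is also admissible, because $1/q$ decreases. Hence $1-\varphi=E[\psi_A/\cosh A]$ is admissible, where $A=\infty$ contributes the constant 1.

Now let the classifier be divisible with $\mathrm{acc}<1$, so that $\varphi(0)>0$. Taking $K=2$ shows that $\varphi\ge0$. For odd $K$, the members' transform is $\varphi^{1/K}$, so $K(1-\varphi^{1/K})$ is admissible. By (3),
$$K\big(1-\varphi(v)^{1/K}\big)\le q(v)\,K\big(1-\varphi(0)^{1/K}\big)\le-q(v)\ln\varphi(0).$$
This bound does not depend on $K$, which rules out $\varphi(v)=0$. As $K\to\infty$, the left side converges to the continuous function $-\ln\varphi$. Condition (3) passes to the limit, and so does (4) by dominated convergence. □

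### C. Proof of Theorem 7

Here $\varphi$ is the members' transform, while $x$, $H$, $t$, and $A$ belong to the group. The condition on the accuracy implies $0<\varphi(0)<1$.

**Part (a).** Let $n$ be the largest odd integer with $n\le K$, so that $n\le K\le n+1$. Put $y=\langle\varphi_+^n\rangle\in(0,1)$, and choose $\tau\in(0,1)$ with $\langle(1-\tau q)_+^n\rangle=y$. Propositions 2 and 3, applied to $\psi=1-\varphi$, give
$$\varphi_+^n\prec(1-\tau q)_+^n.$$
Set $b=-\ln(1-\tau)$ and $\sigma=e^b-1$. Then $b\le\sigma\le be^b$, and
$$(1-\tau q)_+^n=e^{-nb}(1-\sigma v^2)_+^n\le e^{-nbq}.$$
Removing members cannot decrease $H$. With (1) and (5), this gives
$$H\le\tfrac\pi2\langle\varphi^nu\rangle\le\tfrac\pi2\langle\varphi_+^nu\rangle\le\tfrac\pi2\langle(1-\tau q)_+^nu\rangle\le H_N(nb). \tag{8}$$

We next bound $y$ from below. The function $n\ln(1-r)+(n+1)r$ is concave on $[0,1)$, starts at 0 with slope 1, and tends to $-\infty$. Hence
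$$J(v)=(1-\sigma v^2)_+^n-e^{-(n+1)\sigma v^2}$$
changes sign exactly once on $(0,\infty)$, from positive to negative, at some $v_0$. Log-convexity of the gamma function gives
$$\int_0^\infty J\,dv=\frac{\sqrt\pi}{2\sqrt\sigma}\left(\frac{\Gamma(n+1)}{\Gamma(n+3/2)}-\frac1{\sqrt{n+1}}\right)\ge0.$$
Since $J/q\ge J/q(v_0)$ pointwise, $\langle J\rangle\ge0$. A change of variables shows that $\sqrt s\,\langle e^{-sv^2}\rangle$ increases in $s$. Together with $\sqrt{b/\sigma}\ge e^{-b/2}$, this yields
$$y\ge e^{-nb}\langle e^{-(n+1)\sigma v^2}\rangle\ge e^{-nb}\sqrt{b/\sigma}\,\langle e^{-(n+1)bv^2}\rangle\ge x_N((n+1)b).$$

Put $\theta=(n+1)/n$. Adding members cannot increase the error, and $n+1$ is even. By Jensen's inequality,
$$x\ge\langle\varphi^{n+1}\rangle\ge\langle\varphi_+^{n+1}\rangle\ge y^\theta.$$
The function $r\mapsto\ln(2\Phi(-r))$ is concave and vanishes at 0, so $x_N(s)^\theta\ge x_N(\theta^2s)$. Combining the last three inequalities gives $x_N(t)=x\ge x_N(\theta^3nb)$. Hence $nb\ge\theta^{-3}t\ge(1-1/K)^3t$. By (8),
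$$H\le H_N(t_1),\qquad t_1=(1-1/K)^3t, \tag{9}$$
which is part (a).

**A bound for high accuracy.** Put $T=\ln(1/x)$ and let $D=h(\varepsilon)-x\ln2$ be the denominator of RMI. Concavity gives $-(1-\varepsilon)\ln(1-\varepsilon)\ge\varepsilon\ln2$ on $[0,1/2]$, so
$$D\ge xT/2. \tag{10}$$
Convexity gives $(1+r)\ln(1+r)\le2r\ln2$ on $[0,1]$. With $r=e^{-2a}$, this shows that $\kappa(a)\le2(a+\ln2)e^{-a}$ for $a\ge0$. Let $\tilde E$ denote expectation after reweighting by the probability density $e^{-A}/(x\cosh A)$. Then
$$H-x\ln2\le x\,\tilde E[A]. \tag{11}$$

Let $\gamma=0$ for even $K$ and $\gamma=1/(K+1)$ for odd $K$. We claim that $\langle|\varphi|^K\rangle\le xe^{\gamma T}$. For even $K$ this is an equality. For odd $K$, it follows from
$$\langle|\varphi|^K\rangle\le\langle\varphi^{K+1}\rangle^{K/(K+1)}\le x^{K/(K+1)}.$$
For $0<\lambda<1$, the density of $\lambda V$ is at most $1/\lambda$ times that of $V$. Therefore
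$$x\,\tilde E\big[e^{(1-\lambda)A}\big]=E\left[\frac{e^{-\lambda A}}{\cosh A}\right]=E\big[\varphi(\lambda V)^K\big]\le\frac{xe^{\gamma T}}{\lambda}.$$
Jensen's inequality gives $(1-\lambda)\tilde E[A]\le\gamma T+\ln(1/\lambda)$. With (10) and (11),
$$1-\mathrm{RMI}=\frac{H-x\ln2}{D}\le\frac{2}{1-\lambda}\left(\gamma+\frac{\ln(1/\lambda)}{T}\right). \tag{12}$$

**Part (b).** If $T>K/4$, take $\lambda=1/2$ in (12). Then $1-\mathrm{RMI}\le(4+16\ln2)/K<16/K$, which suffices because $\mathrm{RMI}_N\le1$.

If $T\le K/4$, Jensen's inequality gives $x_N(t_1)\le x^{t_1/t}\le xe^{3T/K}$. By (9), (2), and (10),
$$\mathrm{RMI}_N(d')-\mathrm{RMI}=\frac{H-H_N(t)}{D}\le\frac{\pi(e^{3T/K}-1)}{T}\le\frac{4\pi(e^{3/4}-1)}{K}<\frac{16}{K}.$$

**Part (c).** In (12), let $T\to\infty$ and then $\lambda\to0$. The lower limit of the infimum is at least $1-2\gamma$. Since $\mathrm{RMI}\le1$, this settles even $K$.

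For $K=2m-1$, take binary noise members with error $p$. As $p$ varies, the group takes every accuracy in $(1/2,1)$. As $p\to0$,
$$\varepsilon\sim\binom Kmp^m,\qquad D\sim m\,\varepsilon\ln(1/p).$$
A vote with a margin of one has probability asymptotic to $\binom Kmp^{m-1}$ and gives group confidence $1-p$. Hence $H\ge(1-o(1))\,\varepsilon\ln(1/p)$. It follows that $1-\mathrm{RMI}\ge1/m-o(1)$, and $1/m=2\gamma$. □

### D. Proof of Proposition 8

Let $\psi_k=1-\varphi_k$ and $\psi=\sum_k\psi_k$. By Proposition 2, $\psi$ is admissible. We may assume $\psi\not\equiv0$, since otherwise the group is at chance and the claim is trivial.

For $a,v\ge0$, we have $\cosh a-1\le\sinh a$ and $1-\cos av\le av\le v\sinh a$. Since $E[\tanh A_k]=2\,\mathrm{acc}_k-1\le2\delta$, it follows that
$$0\le\psi_k(v)\le m(v):=2\delta(1+v).$$
The group transform is $\varphi=\prod_k(1-\psi_k)$. Where $m\le1/2$, the inequality $\ln(1-r)\ge-r-r^2$ on $[0,1/2]$ gives $e^{-(1+m)\psi}\le\varphi\le e^{-\psi}$. There, $|\varphi-e^{-\psi}|\le m\psi e^{-\psi}\le m$. Elsewhere the difference is at most 2. Since $P(V>v)\le\min(1,1/v)$,
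$$\eta:=\langle|\varphi-e^{-\psi}|\rangle\le\langle\min(2,4m)\rangle=O(\delta\ln(1/\delta)),$$
with an absolute constant.

Choose $s>0$ with $x_N(s)=\langle e^{-\psi}\rangle$. Then $|x_N(s)-x_N(t)|\le\eta$. By (1), Proposition 3, (5), and (2),
$$H\le\tfrac\pi2\langle e^{-\psi}u\rangle+\tfrac\pi2\eta\le H_N(s)+\tfrac\pi2\eta\le H_N(t)+\pi\eta.\qquad\square$$
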